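# Exact Worst-Case Limits of Critic Initialization by Policy Matching for Smooth Systems With Unknown Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper addresses the initialization of critic-only reinforcement learning for control-affine systems with unknown drift and bounded inputs. Vu [1] fits the initial critic to a safe teacher controller in order to inherit its safety and stability. We determine how much such a fit can guarantee when the teacher reaches a target ball safely by a deadline $T$. The answer is governed by a defect $\delta$, which depends only on the teacher's state–input data, the input matrix and the learned policy. First, every locally Lipschitz policy fails to arrive safely before time $t$ with probability at most $\delta+T/t$. Second, consider smooth plants, teachers, policies and initial densities in dimension at least two, with transversal entry into the target. Over all drifts and initial distributions that produce the same data, with no common Lipschitz bound, the worst-case probability of never arriving safely is exactly $\min\{1,\delta\}$. Third, in the same setting, no deadline is inherited unless the policy reproduces the teacher's closed loop exactly. For an identity input matrix and a cost without cross term, there are data on which every smooth critic is late with worst-case probability at least $T/(T+t)-\epsilon$. Finally, unregularized least squares can fail from every initial state, whereas a convex fit of a finite network attains the tail $T/t+\epsilon$ for a slightly enlarged target. This last guarantee requires the state distributions to have densities and the known terms to be smooth.

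**Index Terms:** Critic initialization, policy matching, practical fixed-time stability, safety-critical control, occupation measures, lower bounds.

## I. Introduction

Integral reinforcement learning controls a plant with unknown drift by adapting a critic whose gradient defines the feedback. This feedback acts from the first instant, so the initial weights matter. Vu [1] chooses them by policy matching. A Koopman-based model predictive controller (MPC) with a barrier filter serves as a teacher, and the critic-induced policy is fitted to its actions by regularized least squares. The aim is a safe and stable start for a scheme designed to converge in fixed time.

The fit is generally inexact, however large the network, because a critic-induced policy is a saturated gradient and the teacher need not be one. We ask which properties of the teacher survive an inexact fit, and whether any other choice of critic could do better.

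### A. Related Work and Motivation

Xu *et al.* [2] initialize an actor from nonlinear MPC with a known model, and Vu and Doan [3] use a Koopman model for a warm start. The initialization in [1] is supported by simulations, and a remark there notes that matching does not itself establish stability.

In imitation learning, Pfrommer *et al.* [4] obtain guarantees for incrementally stable teachers. Swamy *et al.* [5] bound the performance gap by moment mismatches. Simchowitz *et al.* [6] show that regression errors can be amplified exponentially in the horizon. The lower bounds in [5], [6] concern specially constructed problems. We seek the exact worst case for each given dataset and policy, in the spirit of data informativity for linear systems [7].

The ingredients of our upper bound are known. Densities certify almost-everywhere convergence and safety in the work of Rantzer [8] and Prajna and Rantzer [9]. Liu [10] showed that fitting a time-dependent, gradient-induced velocity with a Bregman matching loss preserves the marginals of a process; see also Neklyudov *et al.* [11]. Our loss is Liu's, applied to the input penalty of [1]. Huang *et al.* [12] bound the total variation error of a learned flow by a divergence residual.

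Theorem 1 below is a stationary, first-exit version of these ideas. To our knowledge, the converse and its consequences for fixed-time control are new.

### B. Contribution of the Paper

1. **Exact worst case.** Theorem 1 bounds the failure probability by a defect $\delta$. Theorem 2, the main result, shows that this bound is exact for every regular dataset (Definition 3) and every smooth policy in dimension $n\ge2$.
2. **Loss of the deadline.** In that setting, any mismatch in the closed-loop field rules out every deadline (Corollary 1). With an identity input matrix and no cross term, no choice of smooth critic guarantees a tail below $T/(T+t)$ on all datasets (Corollary 2).
3. **An initializer with a guarantee.** Under density and smoothness assumptions, a convex fit of a finite network attains the tail $T/t+\epsilon$ for a slightly enlarged target (Theorem 3). The teacher need not be representable by a critic.

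All results concern the initial policy with its weights frozen. The lower bounds limit what the matching data can certify. Their drifts depend on the policy and obey no common Lipschitz bound, so they do not apply to a designer who also has a uniformly accurate model.

*Notation:* Smooth means $C^\infty$. The open unit ball is $\mathbb B$, Lebesgue measure is $|\cdot|$, the Jacobian is $D$, and $a_+=\max\{a,0\}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are those of $L^1$ and $L^2$. We fix a smooth probability density $\eta$ supported in $\mathbb B$ and put $\eta_h=h^{-n}\eta(\cdot/h)$.

## II. Problem Formulation and Matching Data

### A. Problem Formulation

Consider

$$\dot x=f(x)+g(x)u,\qquad u\in\mathbb U=\{u\in\mathbb R^m:|u_j|<\bar u_j\},\tag{1}$$

where $x\in\mathbb R^n$, the drift $f$ is unknown, $g$ is known, and both are locally Lipschitz. The safe set $\mathcal C$ is open and contains the target $\mathcal T=\{\|x\|\le r_0\}$, with $r_0\ge0$.

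**Definition 1 (Experiment and data).** An *experiment with deadline* $T<\infty$ consists of a drift $f$, an initial distribution $\rho_0$ on $\mathcal C\setminus\mathcal T$, and a teacher. The teacher generates a measurable, possibly random, input in $\mathbb U$. Almost surely, the state first reaches $\mathcal T$ at a time $\theta\le T$, and until then it stays in a fixed compact set $K\subset\mathcal C$. The *data* are the measure $\mu$ defined by

$$\int\psi\,d\mu=\mathbb E\int_0^\theta\psi(x(s),u(s))\,ds.\tag{2}$$

Its state marginal is $\rho$, and its mass is $\bar T=\mathbb E\theta\le T$.

Thus $\mu$ represents an unlimited collection of state–input pairs taken along teacher trajectories. For smooth $\varphi$, the chain rule gives

$$\int\nabla\varphi^\top(f+gu)\,d\mu=\mathbb E\varphi(x(\theta))-\int\varphi\,d\rho_0.\tag{3}$$

**Definition 2 (Safe settling time).** A *policy* is a locally Lipschitz map $\hat u:\mathcal C\setminus\{0\}\to\mathbb U$. Its safe settling time $\tau$ is the first time at which the solution of $\dot x=f+g\hat u$ reaches $\mathcal T$. We set $\tau=\infty$ if the solution never does so or leaves $\mathcal C$ first. Probabilities involving $\tau$ refer to $x(0)\sim\rho_0$.

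### B. Critic-Induced Policy and Matching Loss

As in [1], let $U=\operatorname{diag}(\bar u_j)$, $R=\operatorname{diag}(r_j)\succ0$, and

$$\mathcal U_c(u)=2\sum_{j=1}^m r_j\bar u_j\int_0^{u_j}\tanh^{-1}(s/\bar u_j)\,ds .$$

The convex conjugate $\mathcal U_c^*$ has gradient $\pi(p)=U\tanh(\tfrac12U^{-1}R^{-1}p)$. A critic $V$ induces the policy

$$\hat u_V=\pi(p_V),\qquad p_V=-L_1^\top-g^\top\nabla V,\tag{4}$$

where $L_1(x)u$ is the known cross term of the running cost. We assume that $p_V$ is continuous on $\mathcal C$ and locally Lipschitz away from the origin.

Following [10], define the matching loss

$$\mathcal L(V)=\int\Lambda(u,p_V(x))\,d\mu,\qquad \Lambda(u,p)=\mathcal U_c(u)+\mathcal U_c^*(p)-u^\top p\ge0.\tag{5}$$

It is convex in $V$. Let $\mathcal F$ be the set of smooth $\varphi:\mathbb R^n\to[0,1]$ that vanish near $\mathcal T$. The *defect* of a policy is

$$\delta(\hat u)=\sup_{\varphi\in\mathcal F}\int\nabla\varphi(x)^\top g(x)\,(\hat u(x)-u)\,d\mu .\tag{6}$$

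Neither (5) nor (6) involves the drift.

## III. Guarantee Provided by the Matching Data

**Lemma 1 (Approximate density certificate).** Let $\rho$ be a finite measure and $\rho_0$ a probability measure on a compact set $K\subset\mathcal C$. Let $X=f+g\hat u$ for a policy $\hat u$, and suppose that

$$\int\nabla\varphi^\top X\,d\rho+\int\varphi\,d\rho_0\le\delta\qquad\text{for all }\varphi\in\mathcal F.\tag{7}$$

Then $\mathbb E\min\{\tau,t\}\le\rho(K)+\delta t$ for all $t\in(0,\infty)$.

*Proof.* Fix $\epsilon>0$ and put $d=\operatorname{dist}(\cdot,\mathcal T)$. Extend $X$ from $K\cap\{d\ge\epsilon\}$ to a bounded Lipschitz field $\tilde X$ on $\mathbb R^n$, with flow $\Phi$. Choose a Lipschitz $\chi:\mathbb R^n\to[0,t]$ equal to $0$ on $\{d\le2\epsilon\}$ and to $t$ on $\{d\ge3\epsilon\}$. With $q_k=1+k\operatorname{dist}(\cdot,K)$, define

$$\psi_k(x)=\inf_{s\ge0}\Big\{\int_0^sq_k(\Phi_{s'}x)\,ds'+\chi(\Phi_sx)\Big\}.$$

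Then $0\le\psi_k\le\chi$. Only $s\le t$ matters in the infimum, so $\psi_k$ is Lipschitz. The inequality $\psi_k(x)\le\int_0^sq_k(\Phi_{s'}x)\,ds'+\psi_k(\Phi_sx)$ gives $\nabla\psi_k^\top\tilde X\ge-q_k$ almost everywhere.

For $h<\epsilon$, the function $\psi_k*\eta_h$ vanishes near $\{d\le\epsilon\}$. Since $\tilde X$ and $q_k$ are Lipschitz, it satisfies $\nabla(\psi_k*\eta_h)^\top X\ge-1-O(h)$ everywhere on $K$. Using $\varphi=\psi_k*\eta_h/t$ in (7) and letting $h\to0$ yields

$$\int\psi_k\,d\rho_0\le\rho(K)+\delta t .$$

Let $\tau_\epsilon(x)$ be the first time at which the trajectory of $X$ has $d\le3\epsilon$, provided it stays in $K$ until then, and $\infty$ otherwise. Suppose that $x\in K$ and $c=\lim_k\psi_k(x)<t$. A subsequence of the minimizing times converges to some $s\le c$. The penalty $k\operatorname{dist}(\cdot,K)$ forces $\Phi_{[0,s]}x\subset K$, and $\chi(\Phi_sx)<t$ forces $d(\Phi_sx)<3\epsilon$. Hence $\tau_\epsilon(x)\le c$.

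Therefore $\lim_k\psi_k\ge\min\{\tau_\epsilon,t\}$ on $K$. As $\epsilon\downarrow0$, the times $\tau_\epsilon$ increase. Their limit is at least $\tau$, because $X$ is bounded on $K$. Two applications of monotone convergence complete the proof. ∎

**Theorem 1 (Safe arrival).** For every experiment, every policy and every $t\in(0,\infty]$,

$$\mathbb P(\tau\ge t)\le\delta(\hat u)+\bar T/t .\tag{8}$$

If $\mathcal L(V)\le\mathcal L(V+\varphi)$ for all smooth $\varphi$, then $\delta(\hat u_V)=0$. In that case $\hat u_V$ reaches the target safely with probability one, and $\mathbb E\tau\le\bar T$.

*Proof.* Equations (3) and (6) give (7) with $\delta=\delta(\hat u)$. Lemma 1 and Markov's inequality give (8) for finite $t$, and letting $t\to\infty$ gives the remaining case.

The integral in (6) is the derivative of $-\mathcal L(V+s\varphi)$ at $s=0$, so it vanishes at a minimizer. The bound on $\mathbb E\tau$ then follows from Lemma 1 as $t\to\infty$. ∎

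## IV. Worst-Case Plants With the Same Data

### A. Regular Experiments

**Definition 3 (Regular experiment).** An experiment is *regular* if the following hold:

- $r_0>0$, and $f$ and $g$ are smooth;
- the teacher is a smooth feedback $\kappa:\mathbb R^n\to\mathbb U$;
- $F=f+g\kappa$ satisfies $x^\top F(x)<0$ on $\partial\mathcal T$;
- $\rho_0$ is a smooth density with compact support outside $\mathcal T$.

The target is then forward invariant. If $\Phi$ is the flow of $F$, the density of $\rho$ outside $\mathcal T$ is the smooth function

$$\rho=\int_0^{T+1}(\Phi_s)_\#\rho_0\,ds,\tag{9}$$

where $\#$ denotes the push-forward of a density. By (3), $\operatorname{div}(\rho F)=\rho_0$ outside $\mathcal T$.

The open set $\mathcal D=\{x\notin\mathcal T:\rho(x)>0\}$ is swept by the trajectories from $\{\rho_0>0\}$, and we take $K=\overline{\mathcal D}$. By continuity, every trajectory from $K$ reaches $\mathcal T$ by time $T$ without leaving $K$. By transversality, its arrival time $\theta(x)$ extends smoothly near $K$, with $\nabla\theta^\top F=-1$.

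For a smooth policy $\hat u$, define on $\mathcal D$

$$Z=\rho\,g\,(\kappa-\hat u),\qquad \sigma=-\frac{\operatorname{div}Z}{\rho},\qquad G=\{x\in\mathcal D:Z(x)\ne0\}.\tag{10}$$

For $t\in(0,\infty]$, put

$$b_t(\sigma)=\Big(\int_0^te^{\sigma s}ds\Big)^{-1},\qquad I_t=\int_Gb_t(\sigma)\,\rho\,dx .\tag{11}$$

Integration by parts in (6) gives $\delta(\hat u)=\int_{\mathcal D}(\operatorname{div}Z)_+\,dx$. Moreover, $b_\infty(\sigma)=(-\sigma)_+$, and $DZ=0$ almost everywhere on $\{Z=0\}$. Hence $I_\infty=\delta(\hat u)$.

### B. Construction of the Drift

If the teacher's flux $\rho F$ is replaced by another flux $J'$, the learned policy moves with velocity $(J'-Z)/\rho$. We will fold the teacher's flow on a small scale so that $J'\approx Z$ on many small balls. The teacher passes through these balls, while the learned policy stalls in them.

**Lemma 2 (Recognizing the same data).** Consider a regular experiment and a smooth field $F'$ with $x^\top F'<0$ on $\partial\mathcal T$. Suppose that every trajectory of $F'$ from $K$ reaches $\mathcal T$ by time $T'$ without leaving $K$. Suppose also that $\rho_0'=\operatorname{div}(\rho F')$, computed outside $\mathcal T$, is a probability density with compact support outside $\mathcal T$. Then $f'=F'-g\kappa$, $\rho_0'$ and $\kappa$ form a regular experiment with deadline $T'$ and the same data.

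*Proof.* The density $\rho_0'$ vanishes off $K$, so this is a regular experiment. Let $\rho'$ be its occupation density. Outside $\mathcal T$, the difference $e=\rho'-\rho$ vanishes off $K$ and satisfies $\operatorname{div}(eF')=0$. Thus $\dot e=-e\operatorname{div}F'$ along trajectories.

A backward trajectory from $x\in K\setminus\mathcal T$ remains outside $\mathcal T$. It cannot remain in $K$ for time $T'$, since then $x\in\mathcal T$. It therefore meets a zero of $e$, and so $e(x)=0$. Finally, $\rho$ and $\kappa$ determine $\mu$. ∎

The next lemma uses a standard packing of twist maps.

**Lemma 3 (Volume-preserving folding).** Let $n\ge2$, let $a,b\in\mathbb R^n$ be nonzero, and let $\epsilon>0$. There are a matrix $S$ with $Sa=b$ and a smooth volume-preserving diffeomorphism $\Psi$, equal to the identity outside a compact subset of $\mathbb B$, such that $D\Psi=S$ on an open set $O\subset\mathbb B$ with $|O|>(1-\epsilon)|\mathbb B|$.

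*Proof.* If $a$ and $b$ are independent, choose an inner product, with norm $\|\cdot\|_*$, in which they are orthonormal. Then $b=e^Aa$ for some $A$ that is skew for this inner product.

Fill all but a small fraction of $\mathbb B$ with finitely many disjoint closed $\|\cdot\|_*$-balls. On the ball with center $c$, set

$$\Psi(y)=c+e^{\chi(\|y-c\|_*)A}(y-c),$$

where the smooth function $\chi$ equals $1$ except in a thin outer shell and vanishes near the boundary. This map rotates each concentric sphere rigidly, so it preserves volume. Take $S=e^A$.

If $a$ and $b$ are parallel, pass through a third vector and compose two such maps, each built with $\epsilon/2$. The composition has derivative $S_2S_1$ on $O_1\cap\Psi_1^{-1}(O_2)$. ∎

**Lemma 4 (Stalling balls).** Let $n\ge2$, and consider a regular experiment with deadline $T$ and a smooth policy. For every $t\in(0,\infty]$ and $\epsilon>0$, there is a regular experiment with the same teacher and data, and with deadline $T+\epsilon$, in which

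$$\mathbb P(\tau\ge t)\ge\int_G\beta\,dx-\epsilon,\qquad \beta=\min\{\rho_0,\ \rho\,b_t(\sigma)\}.$$

*Proof.* We may assume that $\epsilon<1$.

*Step 1: a model cell.* Fix $x_0\in G$ with $\beta(x_0)>0$. Write

$$J=\rho F,\quad \zeta_0=\rho_0(x_0),\quad \varrho=\rho(x_0),\quad \sigma_0=\sigma(x_0),\quad \beta_0=(1-\epsilon)\beta(x_0).$$

Choose $c$, and then $\gamma>0$, such that

$$\frac{\beta_0}{\varrho}<c<b_t(\sigma_0),\qquad \gamma\sup_{0\le s<t}e^{\sigma_0s}+\frac{c}{b_t(\sigma_0)}<1.\tag{12}$$

The supremum is finite even for $t=\infty$, because then $\sigma_0<0$.

Apply Lemma 3 with $a=J(x_0)$ and $b=Z(x_0)$. Choose finitely many disjoint closed Euclidean balls $B_i\subset\Psi(O)$ whose total volume exceeds $(1-\epsilon)|\mathbb B|$. The *core* of $B_i$ is the concentric ball of volume $\gamma|B_i|$. Choose a smooth function $\zeta>0$ with these properties:

- $\zeta-\zeta_0$ has compact support in $\mathbb B$ and integral zero;
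- near each $B_i$, the function $\zeta$ is radial about the center of $B_i$;
- $\int_{B_i}\zeta=\beta_0|B_i|$, and the core carries at least a fraction $1-\epsilon$ of this mass.

This is possible because $\beta_0<\zeta_0$, so the mass left for the gaps between the balls is positive.

Let $Y_i$ be the smooth radial field near $B_i$ with $\operatorname{div}Y_i=\zeta+\varrho\sigma_0$. Define

$$H(y)=S\,DJ(x_0)\,\Psi^{-1}(y)-DZ(x_0)\,y .$$

On $\Psi(O)$ we have $D\Psi^{-1}=S^{-1}$, so $\operatorname{div}H=\zeta_0+\varrho\sigma_0$ there.

There is a smooth field $E$, compactly supported in $\mathbb B$, such that

$$\operatorname{div}E=\zeta-\zeta_0,\qquad H+E=Y_i\ \text{ on each }B_i .$$

Indeed, the Poincaré lemma with compact supports gives a field $E_0$ with the first property. The field $Y_i-H-E_0$ is divergence-free on a slightly larger ball than $B_i$, so it is the divergence of a skew matrix field there. Cut off these matrix fields within disjoint neighborhoods of the $B_i$, and add their divergences to $E_0$.

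*Step 2: insertion at scale $\ell$.* For small $\ell>0$, the cell $Q=x_0+\ell\overline{\mathbb B}$ lies in $G$. With $z=\Psi^{-1}(y)$, define on $Q$

$$J'(x_0+\ell y)=D\Psi(z)\,J(x_0+\ell z)+\ell E(y),\qquad F'=J'/\rho .$$

Then $J'=J$ near $\partial Q$. Pushing a field forward by a volume-preserving map transports its divergence. Together with Taylor's formula, this gives, uniformly as $\ell\to0$,

$$\operatorname{div}J'(x_0+\ell y)=\zeta(y)+O(\ell),\tag{13}$$

$$(J'-Z)(x_0+\ell y)=\ell Y_i(y)+O(\ell^2)\qquad(y\in B_i),\tag{14}$$

$$D\Psi(z)^{-1}F'(x_0+\ell y)=F(x_0+\ell z)+O(\ell).\tag{15}$$

By (13), the new initial density $\rho_0'=\operatorname{div}J'$ is positive on $Q$ for small $\ell$. By the divergence theorem, it has the same mass on $Q$ as $\rho_0$. Its mass on the rescaled cores is at least $\ell^n[(1-\epsilon)^3\beta(x_0)|\mathbb B|-O(\ell)]$. Since $\beta$ is continuous, this exceeds $(1-\epsilon)^4\int_Q\beta$ for small $\ell$.

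*Step 3: the policy stalls.* For the drift $f'=F'-g\kappa$, the closed-loop field of $\hat u$ is $(J'-Z)/\rho$. By (14), $\dot y=Y_i(y)/\varrho+O(\ell)$ in $B_i$.

Let $\nu(y)$ be the volume of the concentric ball through $y$, divided by $|B_i|$. The divergence theorem gives $\nabla\nu^\top Y_i\le\beta_0+\varrho\sigma_0\nu$ on $B_i$. Hence $\dot\nu\le c+\sigma_0\nu$ there for small $\ell$. For a trajectory starting in the core, (12) yields

$$\nu(s)\le\gamma e^{\sigma_0s}+c\int_0^se^{\sigma_0s'}ds'<1\qquad(0\le s<t).$$

Such a trajectory remains in $B_i$ throughout $[0,t)$, and so $\tau\ge t$.

*Step 4: assembly.* Steps 2 and 3 apply at every $x_0\in G$ with $\beta(x_0)>0$, for all sufficiently small $\ell$. By Vitali's covering theorem, finitely many disjoint cells of this kind carry all but $\epsilon$ of $\int_G\beta$. We may require the error in (15) to be below any given $\epsilon'>0$ on every cell.

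Define $F'$ as above on these cells, and put $F'=F$ elsewhere. Since $\int_G\beta\le1$, the cores carry initial mass at least $\int_G\beta-5\epsilon$.

The rescaled maps $\Psi$ combine into a diffeomorphism that preserves every cell and fixes all other points. By (15), it conjugates $F'$ to a field $\tilde F$ with $\|\tilde F-F\|\le\epsilon'$. This field equals $F$ outside a compact subset of $\mathcal D$, so its trajectories cannot leave $K$ before reaching $\mathcal T$. Moreover,

$$\nabla\theta^\top\tilde F\le-1+\epsilon'\max_K\|\nabla\theta\|.$$

For small $\epsilon'$, all trajectories from $K$ therefore arrive by time $T+\epsilon$. Lemma 2 applies, and replacing $\epsilon$ by $\epsilon/5$ completes the proof. ∎

**Theorem 2 (Exact worst case).** Let $n\ge2$, and consider a regular experiment with deadline $T$ and a smooth policy $\hat u$. Let

$$t\in(0,\infty],\qquad 0\le a<\min\{1,I_t\},\qquad T'>\frac{T}{1-a}.$$

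Then there is a regular experiment with the same teacher and data, and with deadline $T'$, in which $\mathbb P(\tau\ge t)>a$. Consequently,

$$\sup\mathbb P(\tau=\infty)=\min\{1,\delta(\hat u)\}=\min\Big\{1,\int_{\mathcal D}\big(\operatorname{div}[\rho g(\kappa-\hat u)]\big)_+dx\Big\},\tag{16}$$

where the supremum is over all experiments with data $\mu$, or equally over the regular ones.

*Proof.* Choose $a'$ with $a<a'<\min\{1,I_t\}$ and $T/(1-a')<T'$. Choose a smooth $\alpha$, compactly supported in $G$, with $0\le\alpha\le\rho\,b_t(\sigma)$ and $\int\alpha=a'$. We first move initial mass onto $\alpha$ without changing the data.

Define $\rho_\alpha$ by (9) with $\alpha$ in place of $\rho_0$. The trajectories from the support of $\alpha$, including their entry points into $\mathcal T$, form a compact set on which (9) is positive. Hence there is a smooth function $w\ge1-a'$ on $\mathbb R^n$, equal to $1$ near the origin, such that

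$$w\rho=(1-a')\rho+\rho_\alpha\qquad\text{outside }\mathcal T.$$

The field $wF$ has the same orbits as $F$, and $\operatorname{div}(\rho wF)=(1-a')\rho_0+\alpha$. By Lemma 2, it defines a regular experiment with the same data and deadline $T/(1-a')$.

The new initial density is at least $\alpha$, and the quantities in (10) are unchanged. Applying Lemma 4 to this experiment gives $\mathbb P(\tau\ge t)\ge a'-\epsilon$ with deadline $T/(1-a')+\epsilon$. For small $\epsilon$, this proves the first claim.

Taking $t=\infty$ gives the lower bound in (16), and Theorem 1 gives the upper bound. ∎

**Remark 1 (What the data certify).** In the setting of Theorem 2, the data certify almost-sure safe arrival if and only if $\operatorname{div}Z\le0$ on $\mathcal D$. The size of the fitting error does not decide this. The construction leaves $\kappa$ unchanged everywhere, so querying the teacher at further states does not help. It also leaves the drift unchanged near the origin. The failure it produces is a stall inside the safe set.

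### C. Loss of the Fixed-Time Property

**Corollary 1 (No inherited deadline).** In the setting of Theorem 2, suppose that $g\hat u\ne g\kappa$ at some point of $\mathcal D$. For every $t<\infty$ and $T'>T$, some regular experiment with the same data and deadline $T'$ has $\mathbb P(\tau\ge t)>0$.

*Proof.* The set $G$ is open and nonempty, and $b_t>0$, so $I_t>0$. Apply Theorem 2 with $a=0$. ∎

The gradient structure of (4) can force a mismatch almost everywhere. This gives a lower bound that holds for all critics at once.

**Corollary 2 (Lower bound for every critic).** Let $n=m\ge2$, let $g$ be the identity matrix, and let $L_1=0$ and $r_0>0$. Fix $T,t\in(0,\infty)$ and $0\le a<T/(T+t)$. There are data $\mu$ with the following properties.

1. For every smooth critic, some regular experiment with data $\mu$ and deadline $T$ has $\mathbb P(\tau\ge t)>a$.
2. Some smooth critic has $\mathbb P(\tau\ge t)\le T/t$ in every such experiment.

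*Proof.* Choose $T_0$ with $at<T_0<(1-a)T$, and a closed ball in $\mathcal C$ centered at the origin with radius $r_*>r_0$. On this ball, let

$$\kappa(x)=\omega(-x_2,x_1,0,\dots,0)^\top,$$

with $\omega>0$ small enough to respect the input bounds.

Let $F$ be a smooth, rotation-invariant, inward radial field, and put $f=F-\kappa$. Choose its speed so that the travel time from $r_*$ to $r_0$ is $T_0$ and the speed $c_0$ at $r_0$ is as large as we wish. Take $\rho_0$ radial and concentrated near radius $r_*$, so that $\bar T$ is as close to $T_0$ as we wish. Let $\mu$ be the resulting data.

For a smooth critic, $\hat u_V(x)=\kappa(x)$ means $-\nabla V(x)=\nabla\mathcal U_c(\kappa(x))$. At almost every point where these two fields agree, their Jacobians also agree. The left Jacobian is symmetric. The right one has a negative $(1,2)$ entry and a positive $(2,1)$ entry. Thus $G$ has full measure in $\mathcal D$.

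The teacher's total flux into the target is $c_0\int_{\partial\mathcal T}\rho\,dS=1$. Since $\kappa$ is tangent to $\partial\mathcal T$, the divergence theorem gives

$$\int_{\mathcal D}\sigma\rho\,dx=-\int_{\partial\mathcal T}\rho\,\frac{x^\top\hat u_V}{r_0}\,dS\le\frac{\|\bar u\|}{c_0}.$$

The function $b_t(\sigma)=\sigma/(e^{\sigma t}-1)$ is convex and decreasing. By Jensen's inequality,

$$I_t\ge\bar T\,b_t\Big(\frac{\|\bar u\|}{c_0\bar T}\Big).$$

The right side does not depend on $V$, and it can be made arbitrarily close to $T_0/t>a$. Since $T>T_0/(1-a)$, Theorem 2 proves the first claim.

As $\rho$ is radial, $\operatorname{div}(\rho\kappa)=0$. Hence the critic $V=0$ has zero defect, and Theorem 1 proves the second claim. ∎

The ratio of $T/(T+t)$ to $T/t$ tends to one as $t/T\to\infty$. The term $\bar T/t$ in (8) therefore cannot be multiplied by any constant smaller than one, however the smooth critic is chosen. In all of these experiments, the teacher itself arrives by time $T$.

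## V. Critic Initialization With a Finite Network

### A. Convex Initialization

A smooth minimizer of (5) need not exist, and practical networks and datasets are finite. We now show that the guarantee of Theorem 1 can still be approached.

**Assumption 1.** The radius $r_0$ is positive, and $\rho_0$ and $\rho$ have densities. The functions $g$ and $L_1$, and the fixed barrier term $V_B$ of the critic, are smooth on $\mathcal C\setminus\{0\}$.

The teacher may be discontinuous. For example, a sampled and quantized MPC generates only countably many input signals on $[0,T]$. Each signal produces locally bi-Lipschitz flow maps, so $\rho$ has a density whenever $\rho_0$ does.

Take $K$ disjoint from the interior of $\mathcal T$, and fix an open cube $\Omega\supset K$. Let $\phi$ list the nonconstant Fourier modes of $\Omega$ of order at most $k$, scaled so that $\|W\|^2=\int_\Omega\|\nabla(W^\top\phi)\|^2dx$. The critic is $V_W=V_B+W^\top\phi$.

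We take $h$ small enough that the closed $h$-neighborhood $K_h$ of $K$ lies in $(\Omega\cap\mathcal C)\setminus\{0\}$ and that $\mathcal T_h=\{\|x\|\le r_0+h\}$ lies in $\mathcal C$.

> **Algorithm 1: Critic initialization by the matching loss**
>
> *Require:* $h,\lambda>0$ and integers $k,N$.
>
> 1. Run the teacher $N$ times independently.
> 2. In run $i$, draw $s_i$ uniformly from $[0,T]$ and $\xi_i$ from $\eta$, independently of each other and of the run. If $s_i<\theta$, store $(x_i,u_i)=(x(s_i)+h\xi_i,\ u(s_i))$.
> 3. Return the minimizer $\hat W$ of the convex function
> $$\frac TN\sum_{\text{stored }i}\Lambda\big(u_i,p_{V_W}(x_i)\big)+\frac\lambda2\|W\|^2 .$$

Let $j$ be the density of the vector measure $\int u\,\mu(\cdot,du)$, and put $\rho_h=\rho*\eta_h$ and $j_h=j*\eta_h$. For a periodic function $v$ on $\Omega$, write $p=p_{V_B+v}$ and define

$$\mathcal L_h(v)=\int\big(\rho_h\,\mathcal U_c^*(p)-j_h^\top p\big)dx,\qquad Z[v]=g\,\big(j_h-\rho_h\pi(p)\big).$$

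Up to a constant, the expected objective of Algorithm 1 is $\mathcal L_h(v)+\frac\lambda2\|\nabla v\|_2^2$ with $v=W^\top\phi$. Let $v_{\lambda,k}$ be its minimizer over the span of $\phi$.

**Lemma 5 (Vanishing divergence residual).** Under Assumption 1, for fixed $h$,

$$\lim_{\lambda\to0}\lim_{k\to\infty}\|\operatorname{div}Z[v_{\lambda,k}]\|_1=0 .$$

*Proof.* See the Appendix. ∎

**Theorem 3 (Finite-network guarantee).** Consider an experiment satisfying Assumption 1. Let $\tau_h$ be the safe settling time, for the target $\mathcal T_h$, of the policy returned by Algorithm 1. Then

$$\mathbb P(\tau_h\ge t\mid\hat W)\le\bar T/t+\varepsilon\qquad\text{for all }t\in(0,\infty].$$

Here $\varepsilon$ converges almost surely, as $N\to\infty$, to a number $\varepsilon(h,\lambda,k)$ satisfying

$$\lim_{h\to0}\lim_{\lambda\to0}\lim_{k\to\infty}\varepsilon(h,\lambda,k)=0.$$

*Proof.* Identity (3) states that $\operatorname{div}(f\rho+gj)=\rho_0-\rho_1$, where $\rho_1$ is the law of $x(\theta)$. We use the commutator lemma [13, Lemma II.1] in divergence form: if $b$ is a locally Lipschitz field and $w\in L^1$ has compact support, then

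$$\operatorname{div}\big(b\,(w*\eta_h)\big)-\operatorname{div}(bw)*\eta_h\to0\quad\text{in }L^1.$$

Applying it to $f$ and to the columns of $g$ gives

$$\operatorname{div}(f\rho_h+gj_h)=(\rho_0-\rho_1)*\eta_h+e_h,\qquad\|e_h\|_1\to0 .$$

Put $\hat v=\hat W^\top\phi$, and let $\hat u$ be the returned policy. Then $(f+g\hat u)\rho_h=f\rho_h+gj_h-Z[\hat v]$. Since $\rho_1*\eta_h$ is supported in $\mathcal T_h$, inequality (7) holds for the measure $\rho_h$, the set $K_h$ and the target $\mathcal T_h$, with right side

$$\varepsilon=\|\rho_0-\rho_0*\eta_h\|_1+\|e_h\|_1+\|\operatorname{div}Z[\hat v]\|_1 .$$

Lemma 1 now gives the probability bound.

By the strong law of large numbers and convexity, the sample objective converges almost surely, uniformly on compact sets, to its strongly convex expectation. Hence $\hat v\to v_{\lambda,k}$ in the finite-dimensional span of $\phi$. The quantity $\varepsilon$ is continuous in $\hat W$, so Lemma 5 completes the proof. ∎

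### B. Failure of the Least-Squares Loss

The following example shows that the choice of loss matters even on a fixed, simple plant.

Let $n=1$, $m=2$, $g=(1,2)$, $\bar u_j=1$ and $r_1=r_2=1/2$, with target radius $r_0=1$. Let $L_1$ be any smooth multiple of $g$; the cross term constructed in [1] is a multiple of $g$. The critic-induced policies are then

$$\hat u=(y,q(y)),\qquad q(y)=\frac{2y}{1+y^2},$$

where $y(x)\in(-1,1)$ is arbitrary.

On $[-3,-1]$, let $f=-d$ with $0<d<1/5$, and let the teacher use $\kappa=(-4/5,1/2)$. Since $g\kappa=1/5$, the teacher reaches the target from this interval by time $2/(1/5-d)$.

Sample the interval with any positive density, and minimize the mean of $\|\hat u-\kappa\|^2$ over all smooth critics, without regularization. The minimization is then pointwise in $x$. The squared error equals $0.89$ at $y=0$ and exceeds $2$ at $y=\pm1$, so its minimizers form a compact subset of $(-1,1)$.

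Write $e=\hat u-\kappa$. At a minimizer, $e_1=-q'(y)e_2$. If $e_2\ge0$, then $y>0$ and $e_1>0$, which is impossible. Thus $e_2<0$. The point $y=0$ is not stationary, so $q'(y)<2$. Consequently,

$$g\hat u-\tfrac15=e_1+2e_2=(2-q'(y))\,e_2<0 .$$

For $d$ close enough to $1/5$, every least-squares minimizer gives $\dot x<0$ on the whole interval. It fails from every initial state in $[-3,-1)$. In contrast, stationarity of (5) gives $g\hat u=1/5$, which reproduces the teacher's motion.

## VI. Conclusion

For regular data and smooth policies in dimension at least two, the worst-case failure probability of policy matching is exactly $\min\{1,\delta\}$. A critic that minimizes the matching loss inherits almost-sure safe arrival and the teacher's bound on mean settling time. Under Assumption 1, finite networks approach the resulting tail bound for a slightly enlarged target, although we give no rates in the network or sample size.

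The teacher's deadline is not inherited, and the tail $T/t$ is asymptotically the best that a smooth critic can guarantee from the matching data. When the match is inexact, a fixed-time guarantee for the initial policy requires further information about the drift.

## Appendix: Proof of Lemma 5

Write $p=p_0-g^\top\nabla v$. Extend $p_0$ and $g$ smoothly and periodically from a neighborhood of $K_h$. All integrals are over the periodic cube. The constants $C$ may depend on $h$, but not on $\lambda$, $k$ or $v$.

*Step 1: an a priori inequality.* We claim that every smooth periodic $v$ satisfies

$$\sum_i\int\partial_iZ[v]^\top\nabla\partial_iv\ge-C\big(1+\|\nabla v\|_2^2\big).\tag{17}$$

With $\hat u=\pi(p)$ and $M=\rho_hg$, we have

$$\partial_iZ[v]=\partial_i(gj_h)-(\partial_iM)\hat u-\rho_hg\,\partial_i\hat u .$$

After integration by parts, the first term contributes at least $-C\|\nabla v\|_2$.

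Since $\rho_h$ is smooth and nonnegative, Taylor's formula gives $\|\nabla\rho_h\|^2\le C\rho_h$. Hence $\|DM\|\le C\sqrt{\rho_h}$. As $\hat u$ is bounded, integration by parts shows that the second term contributes at least

$$-C\int\|\nabla v\|\big(1+\sqrt{\rho_h}\,\|D\hat u\|\big).$$

For the third term, note that $-g^\top\nabla\partial_iv=\partial_ip+O(1+\|\nabla v\|)$. Also, $0\preceq D\pi\preceq\frac12R^{-1}$ implies $\partial_i\hat u^\top\partial_ip\ge c\|\partial_i\hat u\|^2$ with $c=2\lambda_{\min}(R)$. This term therefore contributes at least

$$\int\rho_h\Big(c\|D\hat u\|^2-C\|D\hat u\|\big(1+\|\nabla v\|\big)\Big).$$

Adding the three estimates and applying Young's inequality proves (17).

*Step 2: the limit $k\to\infty$.* Abbreviate $v_k=v_{\lambda,k}$. Optimality gives $\int(Z[v_k]+\lambda\nabla v_k)^\top\nabla w=0$ for every $w$ in the span of $\phi$. This span is invariant under the Laplacian. Testing with $-\Delta w$ yields

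$$\sum_i\int\big(\partial_iZ[v_k]+\lambda\nabla\partial_iv_k\big)^\top\nabla\partial_iw=0 .\tag{18}$$

With $w=v_k$, inequality (17) gives

$$\lambda\|D^2v_k\|_2^2\le C\big(1+\|\nabla v_k\|_2^2\big).\tag{19}$$

The regularized functional is continuous and strongly convex on the mean-zero periodic Sobolev space $H^1$. Thus $v_k$ converges in $H^1$ to its minimizer $v_\lambda$. By (19), the convergence also holds weakly in $H^2$, and $v_\lambda$ satisfies (19).

By the chain rule,

$$\partial_iZ[v_k]=A_k\nabla\partial_iv_k+c_{k,i},\qquad A_k=\rho_h\,g\,D\pi(p)\,g^\top\succeq0 .$$

The matrices $A_k$ are uniformly bounded and converge in measure. Each $c_{k,i}$ is a continuous function of $(x,\nabla v_k)$ with linear growth, so it converges in $L^2$.

Let $\tilde v_k$ be the Fourier truncation of $v_\lambda$, and take $w=w_k=v_k-\tilde v_k$ in (18). Then

$$\lambda\|D^2w_k\|_2^2\le-\sum_i\int\big(A_k\nabla\partial_i\tilde v_k+\lambda\nabla\partial_i\tilde v_k+c_{k,i}\big)^\top\nabla\partial_iw_k .$$

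The first factor converges strongly in $L^2$, and the second converges weakly to zero. Hence $v_k\to v_\lambda$ in $H^2$. It follows that

$$\operatorname{div}Z[v_k]\to\operatorname{div}Z[v_\lambda]=-\lambda\Delta v_\lambda\quad\text{in }L^2,$$

where the equality is the optimality condition for $v_\lambda$.

*Step 3: the limit $\lambda\to0$.* The functional $\mathcal L_h$ is bounded below, because $\Lambda\ge0$ and $\mathcal U_c$ is bounded. For every $v\in H^1$, minimality gives

$$\tfrac\lambda2\|\nabla v_\lambda\|_2^2\le\mathcal L_h(v)-\inf\mathcal L_h+\tfrac\lambda2\|\nabla v\|_2^2 .$$

Letting $\lambda\to0$ and then optimizing over $v$ shows that $\lambda\|\nabla v_\lambda\|_2^2\to0$. By (19),

$$\|\lambda\Delta v_\lambda\|_2^2\le C\big(\lambda+\lambda\|\nabla v_\lambda\|_2^2\big)\to0.$$

Since $\Omega$ is bounded, both limits also hold in $L^1$. ∎

## References

[1] T. D. Vu, "Safety-critical Koopman-MPC-initialized practical fixed-time integral reinforcement learning for unknown nonlinear systems," arXiv:2611.41546, 2026.

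[2] J. Xu *et al.*, "Reinforcement learning controller design for discrete-time-constrained nonlinear systems with weight initialization method," *IEEE Trans. Syst., Man, Cybern.: Syst.*, 2024.

[3] T. D. Vu and M. Doan, "Fixed-time resilient integral reinforcement learning for input-constrained unknown nonlinear systems under FDI attacks and disturbances: A data-driven admissible warm start," arXiv:2609.14067, 2026.

[4] D. Pfrommer, T. Zhang, S. Tu, and N. Matni, "TaSIL: Taylor series imitation learning," in *Proc. NeurIPS*, 2022.

[5] G. Swamy, S. Choudhury, J. A. Bagnell, and Z. S. Wu, "Of moments and matching: A game-theoretic framework for closing the imitation gap," arXiv:2103.03236, 2021.

[6] M. Simchowitz, D. Pfrommer, and A. Jadbabaie, "The pitfalls of imitation learning when actions are continuous," arXiv:2503.09722, 2025.

[7] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Autom. Control*, vol. 65, 2020.

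[8] A. Rantzer, "A dual to Lyapunov's stability theorem," *Syst. Control Lett.*, vol. 42, 2001.

[9] S. Prajna and A. Rantzer, "Convex programs for temporal verification of nonlinear dynamical systems," *SIAM J. Control Optim.*, vol. 46, 2007.

[10] Q. Liu, "Rectified flow: A marginal preserving approach to optimal transport," arXiv:2209.14577, 2022.

[11] K. Neklyudov, R. Brekelmans, D. Severo, and A. Makhzani, "Action matching: Learning stochastic dynamics from samples," in *Proc. ICML*, 2023.

[12] Y. Huang, T. Transue, S.-H. Wang, W. Feldman, H. Zhang, and B. Wang, "Improving flow matching by aligning flow divergence," arXiv:2602.00869, 2026.

[13] R. J. DiPerna and P.-L. Lions, "Ordinary differential equations, transport theory and Sobolev spaces," *Invent. Math.*, vol. 98, 1989.
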